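\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator\rank{rank}
\DeclareMathOperator\trace{tr}
\DeclareMathOperator\ran{ran}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\Mb}{{\mathbf M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\scriptscriptstyle \top}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\Dc}{\Delta^{\rm c}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\title{What does a representer theorem say about the regularizer?\\
Exact versus approximate theorems for matrices}
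\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study regularization methods which learn a $d\times n$ matrix $W$, one column per task. Argyriou, Micchelli and Pontil proved that, for $d\ge 2n$, a differentiable regularizer has a representer theorem exactly when it is a matrix nondecreasing function of $W\trans W$. We characterize the regularizers with a representer theorem under no assumption on regularity or dimension, for operators as well as matrices. For semicontinuous matrix regularizers the functional form persists if and only if $d>n$. We then assume only that the representer theorem holds up to a factor $e^\eps$, and determine how far the regularizer can be from this form. We find the exact worst-case distance for $d\ge 2n$, show that the formula fails for every $d<2n$, and find the distance up to universal constants for all $d$, $n$ and $\eps$. For convex regularizers and small $\eps$ it has order $\eps^{1/2}$ when $d\ge 2n$, whereas the best bound that is uniform over $d>n$ has order $\eps^{1/3}$. Without convexity there is no such uniform bound.
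\end{abstract}

\section{Introduction}

Many learning algorithms select a model by minimizing a {\em regularizer} among the models that fit the data. They are feasible in feature spaces of high or infinite dimension thanks to the {\em representer theorem}, by which the search can be confined to the span of the inputs \citep{KW,SHS}. The theorem is valuable enough that one would like to know how much freedom it leaves in the design of the regularizer, and whether that freedom grows if a small loss of optimality is tolerated. This paper answers both questions for multi-task learning.

\bigskip

Let $\calH$ be a real Hilbert space of dimension $d$, and let $w_1,\dots,w_n\in\calH$ be the parameters of $n$ tasks, arranged as the columns of a matrix $W$. Given inputs $x_{ti}\in\calH$ and outputs $y_{ti}\in\R$, consider the interpolation problem
\begin{equation}
\min\{\Omega(W): \lb w_t,x_{ti}\rb=y_{ti},\ i=1,\dots,m_t,\ t=1,\dots,n\}.
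\label{eq:int}
\end{equation}
The representer theorem asks for a solution whose columns lie in the span of the inputs of all the tasks. The main result of \citet[Theorem 4.2 of the arXiv version]{AMP} is that, if $\Omega$ is {\em differentiable} and $d\ge 2n$, this holds for all data if and only if
\begin{equation}
\Omega(W)=h(W\trans W)\qquad\forall\,W,
\label{eq:form}
\end{equation}
where $h$ is {\em matrix nondecreasing}, that is, $h(A)\le h(B)$ whenever $0\preceq A\preceq B$. The extension to operators is left open there.

Later work settled the case $n=1$. \citet{DS} replaced differentiability by lower semicontinuity. \citet{YCSS} removed regularity altogether; their condition is that $\Omega(v)\le\Omega(w)$ whenever $\|v\|<\|w\|$. Banach spaces are treated by \citet{Schlegel}. Matrices are also discussed by \citet{YCSS} and, in the general framework of orthomonotone functions, by \citet{AD}. To our knowledge, these papers relax differentiability but do not give a characterization for all matrix regularizers in all dimensions, and they contain no quantitative converse.

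\bigskip

Our first aim is such a characterization. In Section \ref{sec:exact} we show that an arbitrary regularizer, on matrices or on operators, has a representer theorem if and only if it is monotone with respect to an explicit quadratic relation. It follows that {\em the correct dimension condition for \eqref{eq:form} is $d>n$}, and we describe what replaces \eqref{eq:form} when $d\le n$. The point is that the question concerns products of orthogonal projections, whose structure was found by \citet{KuoWu} and \citet{Oikhberg}.

\bigskip

Our second and main aim is to weaken the hypothesis that the representer theorem holds exactly. Suppose that confining \eqref{eq:int} to the span of the inputs costs a factor of at most $e^\eps$. A relaxation of this kind was used by \citet{SZH} for $\ell^1$ regularization. We prove that $\Omega$ then has the form \eqref{eq:form} up to a rescaling of $W$ by at most $e^\delta$, and we find the worst case of $\delta$ (Section \ref{sec:approx}). For $d\ge2n$, which includes kernel methods with $d=\infty$, it is {\em exactly}
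\begin{equation}
\mu(\eps):=\min_{M\in\N,\,M\ge3}\ M\left(\eps-\log\cos\frac{\pi}{M}\right)
\label{eq:mu}
\end{equation}
in general and $\mu(\eps)-\eps$ for convex regularizers. Both values are exceeded as soon as $d<2n$. Thus the condition $d\ge2n$, which is not needed for $\eps=0$, is the true threshold for these formulas at every $\eps>0$. In arbitrary finite dimensions the worst case is as follows, up to universal constants, where $\kappa=d/(d-n)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & arbitrary $\Omega$ & convex $\Omega$\\ \hline
$d>n$ & $\sqrt{\kappa\eps}+\kappa\eps$ & $\min\{\sqrt{\kappa\eps},\eps^{1/3}\}+\eps$\\
$d\le n$ & $\infty$ & $1/d+\eps^{1/3}+\eps$
\end{tabular}
\end{center}
The exponent $1/3$ has no counterpart for a single task.

\subsection{Notation}

Throughout, $2\le d\le\infty$ and $\N_n=\{1,\dots,n\}$. We write $\Mb_{d,n}$ for the space of linear maps $\R^n\to\calH$, with inner product $\lb V,W\rb=\trace(V\trans W)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Regularizers and the functions $h$ take values in $\R\cup\{+\infty\}$. We set $\rho_M=\cos^M(\pi/M)$. The symbols $\lesssim$ and $\asymp$ hide only universal positive constants.

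A {\em projection} is an orthogonal projection of finite rank, and $P_E$ is the one with range $E$. We write $W\to_N V$ if $V=\Pi_N\cdots\Pi_1W$ for some projections $\Pi_j$; for $N=0$ this means $V=W$.

We often use the lemma of \citet{Douglas}: $V\trans V\preceq\lambda^2W\trans W$ if and only if $V=TW$ with $\|T\|\le\lambda$. One may take $T$ to vanish on $(\ran W)^\perp$, and then $\ran T=\ran V$ if $V$ has finite rank.

\section{Interpolation versus Projection}

We begin by translating both the representer theorem and the form \eqref{eq:form} into inequalities. The following definition does not require minima to be attained.

\begin{definition}
\label{def:adm}
Let $\eps\ge0$. A regularizer $\Omega$ on $\Mb_{d,n}$ is {\em $\eps$-admissible} if, for every finite family of inputs $x_{ti}$ and every $W$, there is a matrix $V$ with columns in the span of all the inputs such that $\Omega(V)\le\Omega(W)$ and
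\[
\lb v_t,x_{ti}\rb=e^{-\eps}\lb w_t,x_{ti}\rb\qquad\forall\, i\in\N_{m_t},\ t\in\N_n.
\]
It is {\em admissible} if this holds with $\eps=0$.
\end{definition}

When the feasible problems \eqref{eq:int} have solutions, admissibility is the usual representer theorem. When $\Omega$ is a norm, $\eps$-admissibility says that restriction to the span multiplies the optimal value of \eqref{eq:int} by at most $e^\eps$.

For $\eps=0$, the first assertion below restates \citep[Lemma 4.1 of the arXiv version]{AMP}.

\begin{lemma}
\label{lem:proj}
A regularizer $\Omega$ is $\eps$-admissible if and only if
\begin{equation}
\Omega(e^{-\eps}\Pi W)\le\Omega(W)\qquad\text{for all $W$ and all projections $\Pi$}.
\label{eq:proj}
\end{equation}
If $\Omega$ has closed convex sublevel sets, it suffices to check Definition \ref{def:adm} with one input per task.
\end{lemma}

\begin{proof}
Given \eqref{eq:proj}, take $V=e^{-\eps}\Pi W$, where $\Pi$ projects onto the span of the inputs. Conversely, give every task a spanning set of $\ran\Pi$ as inputs. Then $e^{-\eps}\Pi W$ is the only candidate for $V$.

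For the last assertion, suppose that $e^{-\eps}\Pi W$ is outside the closed convex set $S=\{V:\Omega(V)\le\Omega(W)\}$. Choose $G$ such that $\lb G,V\rb<e^{-\eps}\lb G,\Pi W\rb$ on $S$, and give task $t$ the single input $\Pi g_t$. The definition provides $V\in S$ with $\Pi V=V$ and $\lb \Pi G,V\rb=e^{-\eps}\lb\Pi G,W\rb$, a contradiction.
\end{proof}

By iteration, an $\eps$-admissible regularizer satisfies
\begin{equation}
W\to_NV\quad\Longrightarrow\quad\Omega(e^{-N\eps}V)\le\Omega(W).
\label{eq:iter}
\end{equation}

\begin{definition}
The {\em distortion} $\delta(\Omega)\in[0,\infty]$ is the infimum of the numbers $\delta\ge0$ for which some matrix nondecreasing function $h$ satisfies
\begin{equation}
\Omega(W)\le h(W\trans W)\le\Omega(e^\delta W)\qquad\forall\,W\in\Mb_{d,n}.
\label{eq:sandwich}
\end{equation}
\end{definition}

For a norm, \eqref{eq:sandwich} is \eqref{eq:form} up to the factor $e^\delta$.

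\begin{lemma}
\label{lem:dist}
A function $h$ as in \eqref{eq:sandwich} exists if and only if $\Omega(V)\le\Omega(W)$ whenever $V\trans V\preceq e^{-2\delta}W\trans W$.
\end{lemma}

\begin{proof}
If $h$ exists, then $\Omega(V)\le h(V\trans V)\le h(e^{-2\delta}W\trans W)\le\Omega(W)$. For the converse, take $h(A)=\sup\{\Omega(V):V\trans V\preceq A\}$.
\end{proof}

\section{Exact Representer Theorems}
\label{sec:exact}

In this section the number of tasks may be infinite. Let $\calG$ be a real Hilbert space, and let $\calW$ be a linear space of bounded operators $\calG\to\calH$ containing those of finite rank. Matrices correspond to $\calG=\R^n$. We call a regularizer on $\calW$ admissible if it satisfies \eqref{eq:proj} with $\eps=0$. By the proof of Lemma \ref{lem:proj}, this is the representer theorem for the constraints $W\trans x_i=y_i\in\calG$, $i\in\N_m$. If $d=\infty$, the condition $\rank V<d$ means that $V$ has finite rank.

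\begin{theorem}
\label{thm:exact}
A function $\Omega:\calW\to\R\cup\{+\infty\}$ is admissible if and only if $\Omega(V)\le\Omega(W)$ for all $V,W\in\calW$ such that $\rank V<d$ and
\begin{equation}
(W-V)\trans(W-V)\preceq c\,(W\trans W-V\trans V)\qquad\text{for some } c>0.
\label{eq:order}
\end{equation}
\end{theorem}

For matrices, \eqref{eq:order} means that, for every $a\in\R^n$, either $\|Va\|<\|Wa\|$ or $Va=Wa$. In words, the condition of \citet{YCSS} is imposed on every linear combination of the tasks. The proof reduces to the fact that the direct sum of an identity and a singular strict contraction is a product of projections \citep{KuoWu}. The real, quantitative version that we need is proved in the appendix.

\begin{proof}
If $\Pi\ne I$, then $V=\Pi W$ has rank less than $d$ and satisfies \eqref{eq:order} with $c=1$. So the condition is sufficient.

For necessity, let $V,W$ be as stated and let $L$ be the closure of $\ran W$. Write $V=TW$, where $\|T\|\le1$, $T$ vanishes on $L^\perp$ and $\rank T=\rank V<d$. By \eqref{eq:order},
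\begin{equation}
\|x-Tx\|^2\le c\,(\|x\|^2-\|Tx\|^2)\qquad\forall\,x\in L.
\label{eq:T}
\end{equation}
Choose a finite-dimensional subspace $F\supseteq\ran T+\ran T\trans$ with $\dim F>\rank T$. Put $F_1=\ker(I-T)\subseteq F$ and $F_2=F\cap F_1^\perp$. A contraction and its adjoint have the same fixed vectors, so $T=I\oplus S\oplus0$ on $F_1\oplus F_2\oplus F^\perp$, and $S$ is singular.

If $x\in F_2$ and $\|Tx\|=\|x\|$, then $x\in L$, so $Tx=x$ by \eqref{eq:T}, and hence $x=0$. Therefore $\|S\|<1$. By Lemma \ref{lem:factor} with $k=1$ and $M$ large, $S$ is a product of projections of $F_2$. Adding $F_1$ to the range of each factor expresses $T$ as a product of projections of $\calH$. Thus $\Omega(V)\le\Omega(W)$.
\end{proof}

A very weak regularity assumption turns this into a functional description.

\begin{theorem}
\label{thm:form}
Suppose that the functions $t\mapsto\Omega(tW)$, $t>0$, are all lower semicontinuous, or all upper semicontinuous. Then $\Omega$ is admissible if and only if there is a function $h$, nondecreasing on the positive semidefinite operators of $\calG$, such that
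\begin{equation}
\Omega(W)\ge h(W\trans W)\quad\forall\,W\in\calW,\qquad\text{with equality whenever }\rank W<d.
\label{eq:form2}
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:form2} holds and $\Pi\neq I$, then $\Omega(\Pi W)=h(W\trans\Pi W)\le h(W\trans W)\le\Omega(W)$.

Conversely, let $\Omega$ be admissible. Suppose that $\rank V<d$, $V\trans V\preceq W\trans W$ and $0<\lambda<1$. Then
\[
(W-\lambda V)\trans(W-\lambda V)\preceq4W\trans W\preceq\frac{4}{1-\lambda^2}\,(W\trans W-\lambda^2V\trans V).
\]
Since \eqref{eq:order} is homogeneous, Theorem \ref{thm:exact} gives both $\Omega(\lambda V)\le\Omega(W)$ and $\Omega(V)\le\Omega(W/\lambda)$. Letting $\lambda\to1$ in one of these yields $\Omega(V)\le\Omega(W)$. Hence $h(A)=\sup\{\Omega(V):\rank V<d,\ V\trans V\preceq A\}$ satisfies \eqref{eq:form2}.
\end{proof}

\begin{corollary}
\label{cor:form}
\begin{enumerate}
\item[{\rm(a)}] If $d>n$, a regularizer on $\Mb_{d,n}$ which is semicontinuous as in Theorem \ref{thm:form} is admissible if and only if it has the form \eqref{eq:form}.
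\item[{\rm(b)}] If $d\le n$, some smooth, strongly convex, admissible regularizer on $\Mb_{d,n}$ is not of this form.
\item[{\rm(c)}] Let $d=\infty$, and let $\Omega$ be lower semicontinuous for a vector topology on $\calW$ in which $\Pi W\to W$ along the increasing net of projections. Then $\Omega$ is admissible if and only if it has the form \eqref{eq:form}.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), every matrix has rank less than $d$. For (b), take a ball consisting of matrices of rank $d$ and a nonzero smooth function $\psi\ge0$ supported in it. For small $\eta>0$, the function $\|W\|_2^2+\eta\psi(W)$ is strongly convex and satisfies \eqref{eq:form2} with $h=\trace$, but it is not even. In (c), \eqref{eq:form2} holds with equality everywhere, because $\Omega(W)\le\sup_\Pi\Omega(\Pi W)=\sup_\Pi h(W\trans\Pi W)\le h(W\trans W)$.
\end{proof}

In (a) we claim novelty only for $n<d<2n$. Part (c) covers the bounded operators with the strong topology, and the compact operators and Schatten classes with their norms.

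\section{Approximate Representer Theorems}
\label{sec:approx}

We return to $\Mb_{d,n}$. Let $\Delta_{d,n}(\eps)$ be the supremum of $\delta(\Omega)$ over all $\eps$-admissible regularizers. Let $\Dc_{d,n}(\eps)$ be the supremum over those with closed convex sublevel sets.

All our lower bounds use one construction. Put $r=\min\{d,n\}$, and let each of $Q,Q'\in\Mb_{d,n}$ consist of $r$ orthonormal columns followed by zero columns. Let $f$ be positively homogeneous, with $0\le f\le\|\cdot\|$ and $f(Q')=1$. Define
\[
\Omega_f(W)=\sup\{e^{-N\eps}f(V):N\ge0,\ W\to_NV\}.
\]
This function is finite and positively homogeneous, and it satisfies \eqref{eq:proj}. It is convex, even or Lipschitz whenever $f$ is. If it satisfies \eqref{eq:sandwich}, then $e^{-\delta}\le\Omega_f(e^{-\delta}Q')\le\Omega_f(Q)$ by Lemma \ref{lem:dist}. Hence
\begin{equation}
\delta(\Omega_f)\ge L(f):=\inf\{N\eps-\log f(V):Q\to_NV,\ f(V)>0\}.
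\label{eq:L}
\end{equation}
If $f$ is a seminorm and $L_0\le L(f)$ is finite, the same argument shows that $\max\{\Omega_f,e^{-L_0}\|\cdot\|\}$ is an $\eps$-admissible {\em norm} with distortion at least $L_0$.

\subsection{Optimal Constants and the Condition $d\ge2n$}

\begin{theorem}
\label{thm:sharp}
Let $\eps>0$ and let $\mu$ be given by \eqref{eq:mu}. If $2n\le d\le\infty$, then
\[
\Delta_{d,n}(\eps)=\mu(\eps)\qquad\text{and}\qquad\Dc_{d,n}(\eps)=\mu(\eps)-\eps.
\]
If $d<2n$, then $\Delta_{d,n}(\eps)>\mu(\eps)$ and $\Dc_{d,n}(\eps)>\mu(\eps)-\eps$.
\end{theorem}

Since $-\log\rho_M=\pi^2/(2M)+O(M^{-3})$, both values are asymptotic to $\pi\sqrt{2\eps}$ as $\eps\to0$, whatever the number of tasks.

A vector can be turned around in a plane by $M$ projections while keeping a fraction $\rho_M$ of its length. This is the device of \citet{DS}, and related questions for rank one projections arise in the study of Bargmann invariants \citep{Xu}. The key to the theorem is that $n$ vectors can be moved simultaneously, in an arbitrary way, at the same cost and within $2n$ dimensions.

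\begin{lemma}
\label{lem:chain}
Let $d\ge2n$ and $M\ge3$. If $V\trans V\preceq\rho_M^2W\trans W$, then there are $W_0=W,W_1,\dots,W_M=V$ in $\Mb_{d,n}$ with $W_j=P_{\ran W_j}W_{j-1}$ for all $j\in\N_M$.
\end{lemma}

\begin{proof}
Call a sequence $W_0,\dots,W_M$ a {\em chain} if all the $n\times n$ matrices
\[
D_j=W_j\trans(W_j-W_{j-1}),\qquad j\in\N_M,
\]
vanish. This is equivalent to $W_j=P_{\ran W_j}W_{j-1}$. Let $F=\ran W+\ran V$. We first construct a chain in a large Euclidean space containing $F$, and then reduce the dimension.

{\em Step 1.} Write $V=\rho_MXW$ with $X$ a contraction of $F$. Regard $F$ as the first summand of $F'=F\oplus F$, and let
\[
U=\begin{pmatrix}X&(I-XX\trans)^{1/2}\\(I-X\trans X)^{1/2}&-X\trans\end{pmatrix}
\]
be the orthogonal dilation of \citet{Halmos}. Put $c=\cos(\pi/M)$ and take Fej\'er's weights $a_i=\sqrt{2/M}\sin(i\pi/M)$. They satisfy $a_0=a_M=0$, $\sum_{i=0}^{M-1}a_i^2=1$ and $a_{i-1}+a_{i+1}=2ca_i$, whence $\sum_{i=1}^{M-1}a_ia_{i-1}=c$. With $E=(F')^M$, define an isometry $J:F'\to E$ and an orthogonal map $R:E\to E$ by
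\[
Jx=(a_0x,\dots,a_{M-1}x),\qquad R(x_0,\dots,x_{M-1})=(Ux_{M-1},x_0,\dots,x_{M-2}).
\]
Then $R^MJ=JU$ and, because $a_0=0$, $J\trans RJ=J\trans R^{-1}J=cI$. Set $W_j=c^jR^jJW$ for $0\le j<M$, and $W_M=JV$. For $1\le j<M$ we have $W_j\trans W_{j-1}=c^{2j}W\trans W=W_j\trans W_j$. Moreover,
\[
W_M\trans W_{M-1}=c^{M-1}V\trans J\trans R^{-1}JUW=\rho_MV\trans XW=V\trans V=W_M\trans W_M.
\]
Identifying $F$ with $JF$, we obtain a chain from $W$ to $V$ in $E$. Enlarge $E$, if necessary, so that $(M+1)n<\dim E<\infty$.

{\em Step 2.} Keep $W_0=W$ and $W_M=V$ fixed. For $t\ge1$, consider the function
\[
\Phi_t=\frac t2\sum_{j=1}^M\|D_j\|_2^2-\sum_{j=1}^{M-1}\|W_j\|_2^2
\]
of $W_1,\dots,W_{M-1}:\R^n\to E$. Let $b=\max_{j<M}\|W_j\|_2$. If $b>2\|W\|_2$, then $\|W_j\|_2-\|W_{j-1}\|_2\ge b/(2M)$ for some $j$, so that
\[
\sqrt n\,\|D_j\|_2\ge\trace D_j\ge\|W_j\|_2\,(\|W_j\|_2-\|W_{j-1}\|_2)\ge\frac{b^2}{4M^2}
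\]
and $\Phi_t\ge b^4/(32nM^4)-Mb^2$. Thus the sets $\{\Phi_t\le0\}$ are bounded uniformly in $t$. They are nonempty by Step 1. Hence $\Phi_t$ has a minimizer, these minimizers stay bounded, and at them $D_j\to0$ as $t\to\infty$.

Fix a minimizer and an index $1\le j<M$. Take $a\in\R^n$ and a unit vector $z\in E$ orthogonal to the ranges of $W_0,\dots,W_M$. Replacing $W_j$ by $W_j+sza\trans$ adds $s^2aa\trans$ to $D_j$ and leaves the other $D_i$ unchanged. It therefore changes $\Phi_t$ by $s^2(t\,a\trans D_ja-\|a\|^2)+O(s^4)$. It follows that $t\,a\trans D_ja\ge\|a\|^2$ for all $a$, so $D_j$ is invertible. The vanishing of the gradient with respect to $W_j$ reads
\[
(W_j-W_{j-1})D_j\trans+W_jD_j-W_{j+1}D_{j+1}=\frac2tW_j.
\]
Solving for $W_{j-1}$ gives $\ran W_{j-1}\subseteq\ran W_j+\ran W_{j+1}$. By downward induction, all the ranges lie in $\ran W_{M-1}+\ran W_M$. So the block matrix $(W_0,\dots,W_M)$ has rank at most $2n$.

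This rank bound passes to a limit point of the minimizers as $t\to\infty$, and such a point is a chain. Its columns span a space of dimension at most $2n\le d$ which contains $F$. Embedding this space in $\calH$ by an isometry that fixes $F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
{\em Upper bounds.} Let $d\ge2n$ and $M\ge3$, and let $\Omega$ be $\eps$-admissible. If $V\trans V\preceq e^{-2M\eps}\rho_M^2W\trans W$, then $W\to_Me^{M\eps}V$ by Lemma \ref{lem:chain}, and $\Omega(V)\le\Omega(W)$ by \eqref{eq:iter}. Lemma \ref{lem:dist} gives $\delta(\Omega)\le\mu(\eps)$.

Convexity allows us to omit the last projection. Suppose that $S=\{Z:\Omega(Z)\le\Omega(W)\}$ is closed and convex. Let $V=\lambda TW$ with $\|T\|\le1$ and $\lambda=e^{-(M-1)\eps}\rho_M$. Given $G\in\Mb_{d,n}$, let $A=GW\trans$ have polar decomposition $A=U|A|$, where $U$ is a partial isometry from $\ran A\trans\subseteq\ran W$ onto $\ran A$. Then $\ran(UW)=\ran A$. Lemma \ref{lem:chain}, applied to $W$ and $\rho_MUW$, gives a product $B$ of $M-1$ projections with $P_{\ran A}BW=\rho_MUW$. Since $A=P_{\ran A}AP_{\ran W}$, we get
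\[
\lb G,BW\rb=\trace(A\trans B)=\rho_M\trace(A\trans U)=\rho_M\|A\|_1.
\]
Consequently,
\[
\lb G,V\rb=\lambda\trace(A\trans T)\le\lambda\|A\|_1=\lb G,e^{-(M-1)\eps}BW\rb.
\]
The matrix $e^{-(M-1)\eps}BW$ belongs to $S$ by \eqref{eq:iter}. So no $G$ separates $V$ strictly from $S$, and $V\in S$. This proves $\Dc_{d,n}(\eps)\le\mu(\eps)-\eps$.

{\em Lower bounds.} Let $d$ be arbitrary. Take $Q'=-Q$ and the convex function $f_1(V)=\max\{0,-\lb Q,V\rb/r\}$. Suppose that $Q\to_NV$. Lemma \ref{lem:angle}(a), applied to the nonzero columns of $Q$, shows that $f_1(V)=0$ if $N\le1$ and $f_1(V)\le\rho_{N+1}$ otherwise. Hence
\[
\Dc_{d,n}(\eps)\ge L(f_1)\ge\mu(\eps)-\eps.
\]
Next, let $f_0$ equal $f_1$ on the multiples of $Q$ and zero elsewhere. If $V=\Pi_N\cdots\Pi_1Q$ and $f_0(V)>0$, then $N\ge2$ and $\Pi_NQ=Q$, so $f_0(V)=f_1(\Pi_{N-1}\cdots\Pi_1Q)$. Therefore
\[
\Delta_{d,n}(\eps)\ge L(f_0)\ge L(f_1)+\eps.
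\]

It remains to show that, for finite $d$, the equality $L(f_1)=\mu(\eps)-\eps$ forces $d\ge2n$. The infimum $L(f_1)$ is then attained, because $\eps>0$ and the projections form a compact set. So $f_1(\Pi_N\cdots\Pi_1Q)=\rho_{N+1}$ for some $N\ge2$ and some projections. The quadratic form $x\mapsto-\lb x,\Pi_N\cdots\Pi_1x\rb$ on $\ran Q$ has eigenvalues at most $\rho_{N+1}$, and their mean is $\rho_{N+1}$. Thus equality holds in Lemma \ref{lem:angle}(a) for every unit vector $x\in\ran Q$, which gives $0<\|\Pi_1x\|<1$. Both $\Pi_1$ and $I-\Pi_1$ are therefore injective on $\ran Q$. Hence $d\ge2r$, that is, $d\ge2n$.
\end{proof}

\subsection{Arbitrary Dimensions}

When $d-n$ is small, a projection that preserves the rank of $W$ can move only a few directions at a time. The next theorem measures the effect of this.

\begin{theorem}
\label{thm:all}
Let $2\le d<\infty$, $n\ge1$ and $\eps\ge0$.
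\begin{enumerate}
\item[{\rm(a)}] If $d>n$ and $\kappa=d/(d-n)$, then
\[
\Delta_{d,n}(\eps)\asymp\sqrt{\kappa\eps}+\kappa\eps,\qquad
\Dc_{d,n}(\eps)\asymp\min\{\sqrt{\kappa\eps},\eps^{1/3}\}+\eps.
\]
\item[{\rm(b)}] If $d\le n$, then
\[
\Delta_{d,n}(\eps)=\infty,\qquad\Dc_{d,n}(\eps)\asymp\frac1d+\eps^{1/3}+\eps,\qquad\Dc_{d,n}(0)=\log\frac{d}{d-1}.
\]
\end{enumerate}
The lower bounds for $\Dc$ hold already for norms, and those for $\Delta$ hold for even, positively homogeneous, Lipschitz regularizers.
\end{theorem}

The lower bounds rest on a trade-off between the number of projections and the rank that they destroy.

\begin{lemma}
\label{lem:tradeoff}
Let $d<\infty$, $\lb Q,Q'\rb=0$ and $Q\to_NV$. Put $\tau=|\lb Q',V\rb|/r$ and $q=\min\{r,d-\rank V\}$. Then
\[
\rank V\ge r\tau,\qquad\rank(Q-V)\le Nq,\qquad\Big(1+\frac{Nq}{r}\Big)(1-\tau^2)\ge1.
\]
In particular, if $\tau\ge e^{-b}$, then $b>0$, $N\ge1$ and $q\ge1$. If also $b\le1/2$, then
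\begin{equation}
N\ge\frac{r}{4bq}.
\label{eq:N}
\end{equation}
\end{lemma}

\begin{proof}
Since $\|Q'\|=1$ and $\|V\|\le1$, we have $r\tau\le\|V\|_1\le\rank V$. Let $W_0=Q$, $W_j=\Pi_jW_{j-1}$ and $W_N=V$, and put $B_j=(I-\Pi_j)W_{j-1}$. Each $B_j$ has rank at most $q$, because $\rank\Pi_j\ge\rank V$ and $\rank W_{j-1}\le r$. As $Q-V=\sum_jB_j$, the second inequality follows.

Put $\alpha=\lb Q,V\rb/r$. The Pythagorean theorem and Bessel's inequality give
\[
\sum_j\|B_j\|_2^2=r-\|V\|_2^2\le r(1-\alpha^2-\tau^2).
\]
Hence
\[
r(1-\alpha)=\sum_j\lb Q,B_j\rb\le\sum_j\|B_j\|_1\le\sqrt q\sum_j\|B_j\|_2\le\sqrt{Nqr(1-\alpha^2-\tau^2)}.
\]
By the Cauchy--Schwarz inequality in $\R^2$,
\[
1\le\alpha+\sqrt{Nq/r}\,\sqrt{1-\alpha^2-\tau^2}\le\sqrt{1+Nq/r}\,\sqrt{1-\tau^2}.
\]
This is the third inequality. It implies $\tau<1$ and, if $\tau\ge e^{-b}$, that $Nq/r\ge1/(e^{2b}-1)$. Finally, $e^{2b}-1\le4b$ for $0\le b\le1/2$.
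\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
{\em Upper bounds.} Let $\Omega$ be $\eps$-admissible, $1\le k<d$ and $s=\eps d/k$, and put $\varphi(s)=23(\sqrt s+s)$. We claim that
\begin{equation}
\Omega(TW)\le\Omega(W)\qquad\text{if }\rank T\le d-k\text{ and }\|T\|<e^{-\varphi(s)}.
\label{eq:lowrank}
\end{equation}
If $s>0$, take $M=\lfloor\sqrt{5/s}\rfloor+3$, so that $25/M+5Ms\le10\sqrt{5s}+15s\le\varphi(s)$. If $s=0$, take $M$ sufficiently large. In both cases $\|e^{N\eps}T\|\le e^{-25/M}$ for $N=\lfloor5Md/k\rfloor$. The claim now follows from Lemma \ref{lem:factor} and \eqref{eq:iter}.

If $d>n$, the operator $T$ in Douglas' lemma has rank at most $n$. Taking $k=d-n$ and using Lemma \ref{lem:dist}, we obtain
\begin{equation}
\Delta_{d,n}(\eps)\le\varphi(\kappa\eps).
\label{eq:up1}
\end{equation}

Now let $n$ be arbitrary and let $\Omega$ have convex sublevel sets. For any $T$, the matrix $(1-k/d)T$ is the average of the matrices $T\Pi$ over the coordinate projections $\Pi$ of rank $d-k$. Applying \eqref{eq:lowrank} to each of them gives $\Omega((1-k/d)TW)\le\Omega(W)$ whenever $\|T\|<e^{-\varphi(s)}$. Thus
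\begin{equation}
\Dc_{d,n}(\eps)\le-\log(1-k/d)+\varphi(\eps d/k).
\label{eq:up2}
\end{equation}
For $\eps=0$, the choice $k=1$ gives $\log\frac d{d-1}$. For $\eps>0$, put $u=\min\{1,\eps^{1/3}\}$ and $k=\lceil ud/2\rceil\le2d/3$. The first term in \eqref{eq:up2} is at most $2k/d\le u+2/d$, and $\eps d/k\le2\max\{\eps^{2/3},\eps\}$. Therefore
\begin{equation}
\Dc_{d,n}(\eps)\lesssim1/d+\eps^{1/3}+\eps,
\label{eq:up3}
\end{equation}
which is the upper bound in (b). For the convex bound in (a), there are two cases. If $\eps^{1/3}\le1/\kappa$, then $\sqrt{\kappa\eps}\le\eps^{1/3}\le1$ and \eqref{eq:up1} suffices. Otherwise $\sqrt{\kappa\eps}>\eps^{1/3}>1/d$ and \eqref{eq:up3} suffices.

{\em Lower bounds.} Let $e_1,\dots,e_d$ be an orthonormal basis and let the nonzero columns of $Q$ be $e_1,\dots,e_r$. If $d\le n$, let those of $Q'$ be $e_2,\dots,e_d,e_1$, and set $1/\kappa=0$. If $d>n$, let $Q'=KQ$, where $K$ is a skew-symmetric orthogonal map of the span of $e_1,\dots,e_{2\lceil n/2\rceil}$. In both cases
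\[
\lb Q,Q'\rb=0\qquad\text{and}\qquad\min\{r,d-r\}\le2r/\kappa.
\]
By \eqref{eq:L}, it is enough to choose $f$ and to bound $\ell=N\eps+b$ from below whenever $Q\to_NV$ and $f(V)=e^{-b}>0$. We use the notation of Lemma \ref{lem:tradeoff}.

For $\Dc$, take the seminorm $f(V)=|\lb Q',V\rb|/r$. Since $N\ge1$, we have $\ell\ge\eps$. Since $\rank V\ge r(1-b)$, we have $q/r\le2/\kappa+b$. Using \eqref{eq:N} in the first two cases below, we find:
\begin{itemize}
\item if $b\le\min\{1/2,1/\kappa\}$, then $\ell\ge b+\kappa\eps/(12b)\ge\sqrt{\kappa\eps/3}$;
\item if $1/\kappa<b\le1/2$, then $\ell\ge b+\eps/(12b^2)\ge(\eps/12)^{1/3}$;
\item if $b>1/2$, then $\ell\ge\eps+1/2\ge\eps^{1/3}/2$.
\end{itemize}
When $d\le n$, the first case does not occur. Moreover, $q\ge1$ then gives $d\,e^{-b}\le\rank V\le d-1$, so $\ell\ge\log\frac d{d-1}\ge1/d$. This proves all the lower bounds for $\Dc$, and the remark after \eqref{eq:L} provides norms.

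For $\Delta$ with $d>n$, take $f(V)=\min_{\|a\|=1}|\lb Q'a,Va\rb|$. If $f(V)=e^{-b}$, the quadratic form $a\mapsto\lb Q'a,Va\rb$ is definite. Hence $\tau\ge e^{-b}$ and $\rank V=n$, so $q\le2n/\kappa$. Also $Q-V$ is injective, because $\lb Q'a,Qa\rb=0$ for every $a$. Thus $n\le Nq$, which gives $N\ge\kappa/2$ and $\ell\ge\kappa\eps/2$. If $b\le1/2$, then \eqref{eq:N} gives $\ell\ge b+\kappa\eps/(8b)\ge\sqrt{\kappa\eps/2}$. Otherwise $\ell\ge(1+\kappa\eps)/2\ge\sqrt{\kappa\eps}$.

For $\Delta$ with $d\le n$, take $f(V)=\min\{\sigma_d(V),|\lb Q',V\rb|/d\}$, where $\sigma_d$ is the $d$-th singular value. If $Q\to_NV$ and $\tau>0$, then $q\ge1$, so $\sigma_d(V)=0$. Hence $f(V)=0$ whenever $Q\to_NV$, and $L(f)=\infty$.
\end{proof}

Taking $d=n+1$ large in part (a), we obtain the following.

\begin{corollary}
For $0<\eps\le1$,
\[
\sup_{n<d<\infty}\Dc_{d,n}(\eps)\asymp\eps^{1/3}\qquad\text{and}\qquad\sup_{n<d<\infty}\Delta_{d,n}(\eps)=\infty,
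\]
where the suprema are over both $d$ and $n$.
\end{corollary}

\subsection{Examples}

Relation \eqref{eq:order} cannot be replaced by either of the obvious matrix analogues of $\|v\|<\|w\|$, even when $d$ is large. Let $n=2$ and let $e,u\in\calH$ be orthonormal. The function that equals one when $\|w_1\|>1$ or $w_1=e$, and zero otherwise, is admissible by Lemma \ref{lem:proj}. Yet it is larger at $V=(e,0)$ than at $W=(-e,u)$, although $W\trans W-V\trans V$ is positive semidefinite and nonzero. On the other hand, the function that equals one when $\|w_1\|>1$ or $W=(e,0)$, and zero otherwise, satisfies $\Omega(V)\le\Omega(W)$ whenever $V\trans V\prec W\trans W$. It is not admissible, since $(e,0)$ is a projection of $(e,u)$.

For $d=n$, the extreme case $\eps=0$ of Theorem \ref{thm:all}(b) is attained by the norm
\[
\Omega(W)=\max\{\sigma_1(W)+\dots+\sigma_{d-1}(W),\ |\trace W|\}.
\]
On singular matrices it equals its first term, so it is admissible by Theorem \ref{thm:form}. Its value is $d$ at the identity and $d-1$ at a cyclic permutation matrix. By Theorem \ref{thm:all}(b), no admissible norm has a larger ratio at two matrices with the same $W\trans W$.

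\section{Conclusion}

We have described all regularizers of matrices and operators that admit the multi-task representer theorem, and we have measured the stability of the description. Two thresholds appear. The form $h(W\trans W)$ is forced exactly when $d>n$, and it is as stable as in the vector case exactly when $d\ge2n$. In between, convexity ensures stability uniformly in the dimension, with exponent $1/3$.

For $d<2n$ and $\eps>0$, we have determined the finite worst-case distortions only up to universal factors. Their exact values remain open.

\section*{Appendix}

We prove here two facts about products of projections. The first is elementary.

\begin{alemma}
\label{lem:angle}
Let $x$ be a unit vector.
\begin{enumerate}
\item[{\rm(a)}] For projections $\Pi_1,\dots,\Pi_N$, the number $-\lb x,\Pi_N\cdots\Pi_1x\rb$ is at most $0$ if $N\le1$, and at most $\rho_{N+1}$ if $N\ge2$. In the latter case equality implies $\|\Pi_1x\|=\cos\frac{\pi}{N+1}$.
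\item[{\rm(b)}] If $M\ge3$ and $|a|\le\rho_M$, then in any plane containing $x$ there are $M$ projections whose product maps $x$ to $ax$.
\end{enumerate}
\end{alemma}

\begin{proof}
(a) The case $N\le1$ is clear. Let $M=N+1\ge3$ and suppose that the number is positive. Put $x_0=x$, $x_j=\Pi_jx_{j-1}$ for $j\le N$, and $x_M=\lb x,x_N\rb x$. Each $x_j$ is a nonzero projection of $x_{j-1}$, so the angle $\theta_j\in[0,\pi/2)$ between them has cosine $\|x_j\|/\|x_{j-1}\|$. Since $x_M$ is a negative multiple of $x$, we have $\sum_j\theta_j\ge\pi$. The function $\log\cos$ is strictly concave and strictly decreasing on $[0,\pi/2)$. Hence $\|x_M\|=\prod_j\cos\theta_j\le\rho_M$, with equality only if every $\theta_j$ equals $\pi/M$.

(b) Project successively onto the lines at angles $\theta,2\theta,\dots,(M-1)\theta,0$ from $x$. The result is $\cos^{M-1}(\theta)\cos((M-1)\theta)\,x$. The coefficient varies continuously from $1$ to $-\rho_M$ as $\theta$ goes from $0$ to $\pi/M$.
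\end{proof}

The second is a factorization of the kind established by \citet{KuoWu} and, with estimates on the number of factors, by \citet{Oikhberg}. We claim no novelty for it, and give a proof over the reals with explicit constants.

\begin{alemma}
\label{lem:factor}
Let $1\le k\le m$ and $M\ge3$ be integers. Every real $m\times m$ matrix $T$ with $\rank T\le m-k$ and $\|T\|\le e^{-25/M}$ is a product of $\lfloor5Mm/k\rfloor$ projections.
\end{alemma}

\begin{proof}
Factors may be repeated, so an upper bound on their number suffices. If $k=m$ then $T=0$, so assume $k<m$. The function $-x^{-2}\log\cos x$ increases on $(0,\pi/3]$, which gives $-\log\rho_M\le(9\log2)/M$. As $36\log2<25$, we have $\|T\|\le\rho_M^4$.

Choose subspaces $E\supseteq\ran T\trans$ and $E'\supseteq\ran T$ of dimension $m-k$. There is a rotation $e^D$ taking $E$ to $E'$, with $D$ skew-symmetric and $\|D\|\le\pi$. Let $E_j=e^{jD/M}E$. For a unit vector $x\in E_{j-1}$,
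\[
\|P_{E_j}x\|\ge\lb x,e^{D/M}x\rb\ge\cos(\pi/M).
\]
So the restriction $B:E\to E'$ of $P_{E_M}\cdots P_{E_1}$ is invertible, with $\|B^{-1}\|\le1/\rho_M$. Thus $T=SBP_E$, where $S=TB^{-1}$ acts on $E'$ and $\|S\|\le\rho_M^3$.

Every orthogonal matrix is a product of two symmetric orthogonal matrices, as one sees from its block diagonal form. By the polar decomposition, $S$ is therefore a product of three symmetric operators on $E'$, each of norm at most $\rho_M$.

Let $A$ be one of them. Split an orthonormal eigenbasis of $A$ into $\lceil(m-k)/k\rceil\le m/k$ groups of at most $k$ vectors. Pair the vectors of one group with orthonormal vectors of $(E')^\perp$, forming mutually orthogonal planes. Apply Lemma \ref{lem:angle}(b) in these planes simultaneously, with the identity on their orthogonal complement. This gives $M$ projections whose product multiplies each vector of the group by its eigenvalue and fixes the other basis vectors. Treating the groups in turn, we obtain a product of at most $Mm/k$ projections which agrees with $A$ on $E'$.

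In total, $T$ is a product of at most $1+M+3Mm/k\le5Mm/k$ projections.
\end{proof}

\end{document}
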